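# A Short Proof of the Cayley Parametrization of Stable and Robust Linear Parameter-Varying State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek, Wang and Tóth used the Cayley transform to parametrize the *linear parameter-varying state-space* (LPV-SS) models that satisfy a contraction or a Lipschitz matrix inequality with a constant certificate. We give a short, self-contained proof of both of their theorems, in which one scalar identity replaces the four matrix calculations of the original argument. The parametrizations contain a regularization term $\epsilon I$. We prove them for arbitrary scheduling sets when $\epsilon$ may depend on the scheduling variable. We prove them with a constant $\epsilon$ when the inequality has a uniform margin, as it does for continuous coefficients on a compact set. An example shows that a constant $\epsilon$ does not suffice in general.

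## I. Introduction

A dynamical model fitted to data is often used far from the conditions under which the data were recorded, and a good fit says little about its stability there. For *linear parameter-varying* (LPV) models [1], stability and gain bounds can be certified by matrix inequalities. However, there is one inequality for each value of the scheduling variable, which makes them expensive to impose during training.

*Direct* parametrizations avoid this cost by expressing the solutions of the inequalities in terms of free variables. They have been developed for recurrent [2], feedforward [3] and convolutional [4] networks. For LPV-SS models, Verhoek, Wang and Tóth [5, Thms. 1 and 2] gave two such parametrizations, based on the Cayley transform. The transform has since been used for LPV input-output models [6] and for cascades of state-space layers [7]. The proof in [5] rests on a lemma for rectangular contractions and a lemma for orthogonal matrices. Each direction of each lemma is verified by its own matrix expansion.

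In this work, we obtain all four implications, and with them both theorems, from

$$\|v+w\|^2-\|v-w\|^2=4v^\top w .$$

The ingredients are classical. This identity underlies the correspondence between skew-symmetric and orthogonal matrices [8], and that between dissipative operators and contractions [9]. A matrix form of its rectangular version is the sufficiency calculation in [5, Lemma 1]. The simplification is to invert the transform *before* imposing any norm condition. The same identity then settles necessity and the orthogonal case as well, and no further expansion is needed.

We also settle two points that the argument in [5] passes over. First, that argument needs an orthogonal eigenvector matrix without the eigenvalue $-1$. This requires a choice of signs, whose existence is known [10]–[12] (see [13] for an algorithm). We include a condensed form of Kahan's multilinearity proof [11]. Second, the theorems in [5] call $\epsilon$ a constant, whereas their proof selects it separately for each scheduling value. We prove the pointwise version with no added assumption, and the constant version, with an explicit $\epsilon$, under a uniform margin. Without some added assumption, the constant version is false.

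Section II fixes the setting and Section III proves the theorems, using one lemma from the Appendix. Section IV illustrates the two points above, and Section V concludes.

*Notation:* All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $N\in\mathbb R^{n\times n}$ with $I+N$ invertible, and let $Z\in\mathbb R^{n_0\times n}$. We put

$$\operatorname{Cayley}(N):=(I-N)(I+N)^{-1}=2(I+N)^{-1}-I,\qquad 
\mathcal C(N,Z):=\begin{bmatrix}\operatorname{Cayley}(N)\\ -2Z(I+N)^{-1}\end{bmatrix}.$$

If $n_0=0$, then $Z$ is empty, $Z^\top Z=0$ and $\mathcal C(N,Z)=\operatorname{Cayley}(N)$.

## II. Problem Statement

Consider the LPV-SS model

$$\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}=W(p_t)\begin{bmatrix}x_t\\ u_t\end{bmatrix}+b(p_t),\qquad W(p)=\begin{bmatrix}A(p)&B(p)\\ C(p)&D(p)\end{bmatrix},\tag{1}$$

with $x_t\in\mathbb R^{n_\mathrm x}$, $u_t\in\mathbb R^{n_\mathrm u}$, $y_t\in\mathbb R^{n_\mathrm y}$ and $p_t\in\mathbb P\subseteq\mathbb R^{n_\mathrm p}$. Unless stated otherwise, the set $\mathbb P$ and the function $W$ are arbitrary. For $\alpha\in(0,1]$ and $\gamma>0$, the two conditions of interest are

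$$\alpha^2\mathcal X-A(p)^\top\mathcal XA(p)\succ0\quad\forall p\in\mathbb P,\tag{2}$$

$$\begin{bmatrix}\mathcal X&0\\0&\gamma^2I\end{bmatrix}-W(p)^\top\begin{bmatrix}\mathcal X&0\\0&I\end{bmatrix}W(p)\succ0\quad\forall p\in\mathbb P.\tag{3}$$

With $\mathcal X\succ0$, they are the standard certificates for contraction (when $\alpha<1$) and for the Lipschitz bound $\gamma$, respectively; see [5, Prop. 1].

*Definition 1:* Condition (2) or (3) is *feasible* if it holds for some $\mathcal X\succ0$. It has *margin* $\rho\in[0,1)$ if, for some such $\mathcal X$, its left-hand side is still positive semidefinite on all of $\mathbb P$ after the first term is multiplied by $\rho^2$.

The parametrizations of [5] have two building blocks. The first is made from $d\in\mathbb R^{n_\mathrm x}$ and $\mathcal Y\in\mathbb R^{n_\mathrm x\times n_\mathrm x}$:

$$\Lambda=\operatorname{diag}(e^d),\qquad Q=\operatorname{Cayley}(\mathcal Y-\mathcal Y^\top),\qquad T=\Lambda Q^\top.\tag{4}$$

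The second is made from $X,Y\in\mathbb R^{n\times n}$, $Z\in\mathbb R^{n_0\times n}$ and $\epsilon>0$:

$$N=X^\top X+Y-Y^\top+Z^\top Z+\epsilon I.\tag{5}$$

Both $\mathcal Y-\mathcal Y^\top$ and $N$ have nonnegative quadratic forms. Hence neither has the eigenvalue $-1$, and their Cayley transforms exist.

*Problem 1:* Show that (4) and (5) generate exactly the models for which (2), respectively (3), is feasible.

## III. Main Results

We first turn both conditions into a bound on a matrix norm, and then parametrize the matrices that obey this bound.

### A. Stability and robustness as a norm bound

To treat the two conditions together, put

$$(G,L,R)=\begin{cases}(A,\ T,\ \alpha T)&\text{for (2)},\\ \big(W,\ \operatorname{diag}(T,I),\ \operatorname{diag}(T,\gamma I)\big)&\text{for (3)}.\end{cases}$$

**Proposition 1.** *The matrix $Q$ in (4) is orthogonal, so $T^{-1}=Q\Lambda^{-1}$. Condition (2), respectively (3), is feasible if and only if there are $d$ and $\mathcal Y$ such that*

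$$G(p)=L^{-1}M(p)R\quad\text{with}\quad\|M(p)\|<1\quad\forall p\in\mathbb P.\tag{6}$$

*It has margin $\rho$ if and only if this can be done with $\|M(p)\|\le\rho$ for all $p$.*

*Proof.* Orthogonality of $Q$ follows from Lemma 1(c) in the Appendix. For $\mathcal X=T^\top T$ and $M=LGR^{-1}$, the left-hand side of either condition is

$$R^\top R-G^\top L^\top LG=R^\top(I-M^\top M)R .$$

Multiplying the first term by $\rho^2$ replaces $I$ by $\rho^2I$. So it remains to write an arbitrary $\mathcal X\succ0$ as $T^\top T$.

By the spectral theorem, $\mathcal X=U\Lambda^2U^\top$ with $U$ orthogonal and $\Lambda=\operatorname{diag}(e^d)$ for some $d$. The determinant is linear in each column, so the average of $\det(I+UE)$ over all $E=\operatorname{diag}(\pm1,\dots,\pm1)$ is $\det I=1$. Hence $I+Q$ is invertible for some $Q=UE$. This $Q$ is orthogonal and satisfies $\mathcal X=Q\Lambda^2Q^\top$. By Lemma 1(a) and (c), $Q=\operatorname{Cayley}(S)$ with $S$ skew-symmetric. Take $\mathcal Y=S/2$. ∎

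### B. Parametrization via the Cayley transform

**Theorem 1** (cf. [5, Thm. 1]). *Let $\alpha\in(0,1]$, $n=n_\mathrm x$ and $n_0=0$. Condition (2) is feasible if and only if*

$$A(p)=\alpha Q\Lambda^{-1}\operatorname{Cayley}(N(p))\,\Lambda Q^\top\quad\forall p\in\mathbb P\tag{7}$$

*for some $d,\mathcal Y$ in (4) and some mapping $p\mapsto(X,Y,\epsilon)$ in (5). If (2) has margin $\rho$, then $\epsilon$ can be any constant with*

$$0<\epsilon\le\frac{1-\rho}{1+\rho}.\tag{8}$$

*Proof.* We show that every $M\in\mathbb R^{(n+n_0)\times n}$ satisfies

$$\|M\|<1\iff M=\mathcal C(N,Z)\ \text{ for some } X,Y,Z,\epsilon\text{ in (5)},\tag{9}$$

and that any $\epsilon$ in (8) can be used when $\|M\|\le\rho<1$. Applying this to each $M(p)$ in (6) proves the theorem. We allow any $n_0\ge0$, for use in Theorem 2.

($\Leftarrow$) Write a given $\xi\ne0$ as $(I+N)v$. By Lemma 1(b),

$$\|\xi\|^2-\|M\xi\|^2=4\|Xv\|^2+4\epsilon\|v\|^2>0 .$$

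($\Rightarrow$) Let $\|M\|\le\rho<1$ and let $\epsilon$ satisfy (8). The upper $n\times n$ block $M_1$ of $M$ has norm at most $\rho$, so $I+M_1$ is invertible. By Lemma 1(a), $M=\mathcal C(N,Z)$ for some $N$ and $Z$. Put $F=N-Z^\top Z-\epsilon I$. For any $v$, with $\xi=(I+N)v$, Lemma 1(b) gives

$$4v^\top Fv=\|\xi\|^2-\|M\xi\|^2-\epsilon\|\xi+M_1\xi\|^2\ \ge\ \big(1-\rho^2-\epsilon(1+\rho)^2\big)\|\xi\|^2\ \ge\ 0.\tag{10}$$

Hence $\tfrac12(F+F^\top)$ has a positive semidefinite square root $X$. With $Y=F/2$ we have $F=X^\top X+Y-Y^\top$, which is (5). ∎

The Lipschitz case needs no further calculation.

**Theorem 2** (cf. [5, Thm. 2]). *Let $\gamma>0$, $n=n_\mathrm x+\min(n_\mathrm u,n_\mathrm y)$ and $n_0=|n_\mathrm y-n_\mathrm u|$. Condition (3) is feasible if and only if*

$$W(p)=\begin{bmatrix}Q\Lambda^{-1}&0\\0&I\end{bmatrix}M(p)\begin{bmatrix}\Lambda Q^\top&0\\0&\gamma I\end{bmatrix},\qquad 
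M(p)=\begin{cases}\mathcal C(N(p),Z(p)),&n_\mathrm y\ge n_\mathrm u,\\ \mathcal C(N(p),Z(p))^\top,&n_\mathrm y<n_\mathrm u,\end{cases}\tag{11}$$

*holds on $\mathbb P$ for some $d,\mathcal Y$ in (4) and some mapping $p\mapsto(X,Y,Z,\epsilon)$ in (5). If (3) has margin $\rho$, then $\epsilon$ can be any constant satisfying (8).*

*Proof.* In (6), apply (9) and the accompanying choice of $\epsilon$ to $M(p)$ if $n_\mathrm y\ge n_\mathrm u$. Otherwise apply them to $M(p)^\top$, which has the same norm. ∎

In the usual situations, a margin is automatic.

**Corollary 1.**

1. *If $\mathbb P$ is compact and $W$ is continuous, the equivalences in Theorems 1 and 2 hold with $\epsilon$ required to be constant.*
2. *For arbitrary $\mathbb P$ and $A$, condition (2) is feasible for some $\alpha\in(0,1)$ if and only if (7) holds for some $\alpha\in(0,1)$ with a constant $\epsilon$.*

*Proof.* Only a margin has to be found. In the first case, $\|M(p)\|$ in (6) attains its maximum, which is less than $1$. In the second, if (2) holds for $\alpha$, then it holds for any $\alpha'\in(\alpha,1)$ with margin $\alpha/\alpha'$. ∎

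*Remark 1:* The equality in (10) also gives the exact range of $\epsilon$. For $\|M\|<1$, a given $\epsilon>0$ can be used in (9) if and only if

$$I-M^\top M\succeq\epsilon(I+M_1)^\top(I+M_1).$$

Moreover, for constant $\epsilon$, the matrices $X,Y,Z$ constructed above depend continuously on $M$. They are therefore continuous in $p$ whenever $W$ is.

*Remark 2:* The change of coordinates in (6) and the final splitting into symmetric and skew-symmetric parts are as in [5]. Three calculations of [5] have disappeared: the expansion of $\tfrac12(N+N^\top)-Z^\top Z$ in terms of $M$ and $(I+M_1)^{-1}$, and the two expansions for orthogonal matrices. The fourth has become Lemma 1(b).

## IV. Examples

### A. The choice of signs

Take $\mathcal X=\operatorname{diag}(1,4)$. A singular value decomposition is $\mathcal X=U\operatorname{diag}(4,1)U^\top$ with $U=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. This $U$ has the eigenvalue $-1$, so it is not a Cayley transform. Changing the sign of its second column gives

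$$Q=\begin{bmatrix}0&-1\\1&0\end{bmatrix}=\operatorname{Cayley}\left(\begin{bmatrix}0&1\\-1&0\end{bmatrix}\right),$$

which still diagonalizes $\mathcal X$.

### B. The choice of $\epsilon$

Let $n_\mathrm x=1$, $\mathbb P=(0,1)$ and $A(p)=p$. Then (2) holds with $\alpha=\mathcal X=1$. Suppose that (7) holds with some $\alpha\in(0,1]$ and a constant $\epsilon$. Since $p>0$ and $N(p)\ge\epsilon$,

$$p=\alpha\,\frac{1-N(p)}{1+N(p)}\le\frac{1-N(p)}{1+N(p)}\le\frac{1-\epsilon}{1+\epsilon},$$

which fails for $p$ near $1$. On $\mathbb P=(0,\rho]$ the same model has margin $\rho$, and taking $p=\rho$ shows that the bound (8) is sharp.

For Theorem 2, let $n_\mathrm x=n_\mathrm u=n_\mathrm y=1$, $\mathbb P=(0,1)$ and $W(p)=\operatorname{diag}(0,\gamma p)$. Then (3) holds with $\mathcal X=1$. Every representation (11) has $M(p)=\operatorname{diag}(0,p)$, and hence $N_{22}(p)=(1-p)/(1+p)$. Since (5) forces $N_{22}(p)\ge\epsilon$, no constant $\epsilon>0$ works.

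Thus, if the theorems of [5] are read with a single $\epsilon$ for an arbitrary scheduling set, their "only if" parts fail even for affine coefficients.

## V. Conclusions

Both parametrization theorems of [5] follow from one scalar identity, the spectral theorem and a choice of signs. They hold for arbitrary scheduling sets and coefficient functions when $\epsilon$ is chosen pointwise. Under a margin $\rho$, every positive constant $\epsilon\le(1-\rho)/(1+\rho)$ can be used, and this bound cannot be improved in general.

## Appendix

**Lemma 1.** *Let $M=\left[\begin{smallmatrix}M_1\\ M_2\end{smallmatrix}\right]$ with $M_1\in\mathbb R^{n\times n}$ and $M_2\in\mathbb R^{n_0\times n}$, where $n_0\ge0$.*

*(a) If $I+M_1$ is invertible, then $M=\mathcal C(N,Z)$ for some $Z$ and some $N$ with $I+N$ invertible.*

*(b) If $M=\mathcal C(N,Z)$, $v\in\mathbb R^n$ and $\xi=(I+N)v$, then $\xi+M_1\xi=2v$ and*

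$$\|\xi\|^2-\|M\xi\|^2=4v^\top(N-Z^\top Z)v.\tag{12}$$

*(c) If $I+N$ is invertible, then $\operatorname{Cayley}(N)$ is orthogonal if and only if $N$ is skew-symmetric.*

*Proof.* (a) The equations $M_1=2(I+N)^{-1}-I$ and $M_2=-2Z(I+N)^{-1}$ are solved by $I+N=2(I+M_1)^{-1}$ and $Z=-M_2(I+M_1)^{-1}$.

(b) By definition, $\xi=v+Nv$, $M_1\xi=v-Nv$ and $M_2\xi=-2Zv$. Now use $\|v+Nv\|^2-\|v-Nv\|^2=4v^\top Nv$.

(c) Take $n_0=0$ in (12). The left-hand side vanishes for all $\xi$ exactly when $M$ is orthogonal. The right-hand side vanishes for all $v$ exactly when $N$ is skew-symmetric. ∎
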